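# Detailed balance and history-dependent recovery in ion channels – an exact mechanism and its rigidity

Claude

*Autonomous unpublished manuscript*

Soudry and Meir explained history-dependent recovery from slow inactivation by postulating that a channel inactivated for a time $a$, its age, recovers at the rate $c(V)/(a+t_0)$, where $V$ is the present voltage. This rule appears to require a clock that only runs forward and ignores the voltage. We ask whether a molecule obeying detailed balance can have such a clock, and which clocks it can have. We consider Markov schemes with one available state and countably many inactivated states, reversible at each fixed voltage. First, an explicit ladder of states reproduces the rule exactly under every piecewise constant voltage protocol. Second, if the values of $c(V)$ fill an interval, this ladder is the only reversible realization that is observable, meaning that different hidden distributions can be distinguished experimentally. Third, we classify the reversible schemes whose hidden distribution depends on the age alone. Here we assume linearly independent state occupancies, bounded rates at each distance from the available state, and a recovery rate that is affine in one voltage-dependent parameter filling an interval. All such schemes consist of parallel ladders. If there is a single entrance to inactivation and recovery is slower than exponential at all voltages, the postulated rule is the only one in this class.

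**Keywords: ion channels, slow inactivation, detailed balance, semi-Markov, Markovian embedding, identifiability, birth–death process**

## INTRODUCTION

Sodium channels that have been depolarized for longer take longer to recover, for stimuli lasting from tens of milliseconds to minutes (Toib et al., 1998). Soudry and Meir (2010) described this behavior with two states. An available channel inactivates at a rate $\gamma(V)$. A channel that has been inactivated for a time $a$, which we call its *age*, recovers at the rate

$$\lambda_V(a)=\frac{c(V)}{a+t_0}. \tag{1}$$

At a fixed voltage, Eq. 1 only says that the residence time probability density function (RTPDF) is a power law. Under a changing voltage it says much more. The present voltage controls recovery at every age, yet the voltage applied earlier in the same sojourn leaves no trace on the channels that remain inactivated.

Soudry and Meir introduced this rule as an assumption (their Eq. 45). When they started instead from a Markov scheme of parallel states, they obtained a different rule, with $c$ frozen at the moment of inactivation (their Eq. 52). This raises three questions. Can a molecule whose transitions obey detailed balance follow Eq. 1, even though age never decreases? If so, how much of its hidden structure is determined? Could another function of age replace $1/(a+t_0)$?

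In this work we answer the first question with an explicit ladder of states. We then show that when $c(V)$ varies over an interval, no other observable reversible scheme has the same response, whatever its connectivity. For the third question we prove a classification under three conditions on the hidden states (C1–C3 below), assuming that the voltage acts affinely through one parameter. In that class the voltage-sensitive part of the recovery rate must solve a logistic equation in the age, and $1/(a+t_0)$ is its critical solution. Thus a form originally chosen for its simplicity is singled out by detailed balance.

The definitions are in Section 'The Model'. The three results are stated in Sections 'An Exact Mechanism', 'Uniqueness of the Mechanism' and 'The Possible Recovery Laws'. We then compare them with earlier work and discuss their limits. The proofs are in Section 'Methods'.

## RESULTS

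### THE MODEL

#### Model description

A *scheme* has one available state $A$ and a countable set $X$ of inactivated states. At voltage $V$, the transitions $A\to x$, $x\to A$ and $x\to y$ have rates $\gamma(V)\nu_x(V)$, $k_x(V)$ and $q_{xy}(V)$, where $\sum_x\nu_x=1$. Throughout we assume the following.

- Every state has a finite total exit rate and can be reached from $A$.
- The set of transitions with positive rate does not depend on $V$.
- At each fixed voltage an inactivated channel returns to $A$ after finitely many jumps, with probability one.

The scheme is *reversible* if at each voltage there are positive weights $m_V(x)$ such that

$$m_V(x)q_{xy}(V)=m_V(y)q_{yx}(V),\qquad m_V(x)k_x(V)=\nu_x(V). \tag{2}$$

This is detailed balance with $A$ given the weight $1/\gamma$. The weights need not be summable. The transitions then form an undirected graph. The *level* of a state is its graph distance from $A$, and the states at level 1 are *gateways*.

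Voltages lie in an interval, and a *protocol* is a piecewise constant function $V(t)$. A *recovery law* is a family of continuous functions $\lambda_V(a)$, $a\ge0$. A scheme *realizes* the law if, under every protocol, a channel inactivated at time $t$ has not recovered by time $t+a$ with probability

$$\Psi(a)=\exp\left(-\int_0^a\lambda_{V(t+s)}(s)\,ds\right). \tag{3}$$

Since $A$ is a single Markovian state, the whole record of availability then has the same distribution as in the two-state model. The rate $\gamma(V)$ is arbitrary.

#### Conditions on the hidden states

Any state can be split into indistinguishable copies, so a uniqueness statement must exclude redundant states or merge them. We call a scheme *observable* if any two different probability distributions on $X$ give different recovery time distributions under some protocol.

Let $\rho_x(a)$ be the probability of state $x$ at age $a$, given that the channel has not recovered. We use three conditions.

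- **C1 (age is the only memory).** The distribution $\rho(a)$ is the same for all protocols.
- **C2 (independent occupancies).** If $g$ is bounded, vanishes outside finitely many levels, and $\sum_x g_x\rho_x(a)=0$ for all $a$, then $g=0$.
- **C3 (bounded rates).** At each voltage, the total exit rates are bounded on each level.

Every observable scheme that realizes a recovery law satisfies C1. Indeed, by Eq. 3 two histories leading to the same age give the same recovery statistics under every continuation of the protocol. They must therefore give the same hidden distribution. Letting $a\to0$ in C1 shows that $\nu$ does not depend on $V$.

If every state has finitely many neighbors, C3 is automatic and C2 is ordinary linear independence. Conditions C2 and C3 are needed only for the classification.

### AN EXACT MECHANISM

A *ladder* has inactivated states, or rungs, $n=1,2,\ldots$, with $A$ as rung 0. It is entered at rung 1 and has the rates

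$$n\to n+1:\ \ \alpha n,\qquad\qquad n\to n-1:\ \ k(V)+\delta(n-1). \tag{4}$$

Here $k(V)>0$, and $0<\alpha\le\delta$ are constants. We also allow $\alpha=\delta=0$, in which case only rung 1 exists. A ladder has no cycles, so it is reversible. Define $z(a)$ by

$$z'=(1-z)(\alpha-\delta z),\qquad z(0)=0. \tag{5}$$

**Theorem 1.** *Under every protocol, the ladder has the hidden distribution and recovery law*

$$\rho_n(a)=(1-z(a))\,z(a)^{n-1},\qquad \lambda_V(a)=k(V)\,(1-z(a)). \tag{6}$$

*In particular, the ladder*

$$n\to n+1:\ \ \frac{n}{t_0},\qquad\qquad n\to n-1:\ \ \frac{n-1+c(V)}{t_0} \tag{7}$$

*has $z=a/(a+t_0)$ and realizes Eq. 1 exactly. This ladder is observable.*

The reason is that the voltage changes all downward rates by the same amount. A downward step applied to a geometric distribution removes the channels on rung 1 and leaves the others with the same geometric distribution. The voltage therefore determines how many channels recover, but not where the remaining ones are. No individual channel stores its age. The age only parametrizes the observer's uncertainty about the rung.

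Equation 7 gives the exponent $c$ a physical meaning. The free energies $G_n$ of successive rungs satisfy

$$G_{n+1}-G_n=k_BT\ln\left(1+\frac{c(V)}{n}\right). \tag{8}$$

The channel thus moves in a potential that grows like $c(V)\,k_BT\ln n$. The step $n\to n+1$ carries the effective gating charge $-k_BT\,c'(V)/(n+c(V))$.

A finite ladder suffices for a finite range of ages. Cutting Eq. 7 after $N$ rungs changes the probability of recovery by age $a$ by at most $(1+a/t_0)\,z(a)^N$, under every protocol.

### UNIQUENESS OF THE MECHANISM

The RTPDF at one voltage says little about how the hidden states are connected. The response to a changing voltage is far more restrictive.

**Theorem 2.** *Let the values of $c(V)$ form an interval of positive length. Suppose that a reversible scheme realizes Eq. 1 and satisfies C1. Then $X$ splits into nonempty, voltage-independent classes $X_1,X_2,\ldots$ with the following properties.*

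1. *Inactivation always leads into $X_1$.*
2. *From every starting state and under every protocol, the index of the class moves as the ladder of Eq. 7.*

*In particular, Eq. 7 is the only observable reversible scheme that realizes Eq. 1.*

The theorem allows cycles, infinitely many gateways, unbounded rates and any dependence of the individual rates on voltage.

Reversibility is essential. Take the ladder of Eq. 7 with a smaller constant $t_0'<t_0$, and let inactivation lead directly into its geometric distribution of age $t_0-t_0'$. By Theorem 1 this scheme is observable and realizes Eq. 1. Without detailed balance there is therefore a continuum of observable realizations.

### THE POSSIBLE RECOVERY LAWS

#### Classification

We now leave the dependence on age unspecified. Call a recovery law *one-parameter* if

$$\lambda_V(a)=h_0(a)+\kappa(V)\,h(a), \tag{9}$$

where $h$ is not identically zero and the values of $\kappa(V)$ form an interval of positive length. This covers a voltage that multiplies the rate, as in Eq. 1, and a voltage that adds a constant to it. For many schemes it is automatic.

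**Proposition 1.** *Suppose that a reversible scheme satisfies C1, has rates continuous in $V$, and realizes a law that depends on $V$. If some edge at $A$ lies on no cycle, the law is one-parameter. This applies to every tree and to every scheme with a single gateway.*

A *bundle* is a finite or countable collection of ladders joined only at $A$. They share $\alpha$ and $\delta$. Ladder $i$ is entered with a voltage-independent probability $\nu_i>0$ and has $k_i(V)=\kappa(V)+\beta_i>0$. The constants $\beta_i$ are bounded, and $\beta_i-\beta_j\notin\delta\mathbb Z$ for $i\ne j$.

**Theorem 3.** *Suppose that a reversible scheme satisfies C1–C3 and realizes a one-parameter law. Then $h(0)\neq0$, and after rescaling $\kappa$ and $h$ so that $h(0)=1$, the scheme is a bundle. Conversely, every bundle is reversible, satisfies C1–C3, and realizes the law*

$$\lambda_V(a)=h(a)\left[\kappa(V)+\frac{\sum_i\nu_i\beta_ie^{-\beta_iH(a)}}{\sum_i\nu_ie^{-\beta_iH(a)}}\right],\qquad H(a)=\int_0^ah, \tag{10}$$

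*where $h=1-z$ solves the logistic equation $h'=h(\delta-\alpha-\delta h)$ with $h(0)=1$.*

The absence of cycles and the linear growth of the rates are conclusions of the theorem. It fails without reversibility (see Section 'An irreversible example').

#### Channels with no upper bound on their timescale

**Corollary 1.** *Assume the hypotheses of Theorem 3. Suppose that at two fixed voltages with different values of $\kappa$, the function $\Psi$ is not bounded by any decaying exponential. Then*

$$\lambda_V(a)=\frac{c(V)+\varepsilon(a)}{a+t_0}, \tag{11}$$

*where $t_0$ and $\varepsilon$ do not depend on $V$, and $\varepsilon$ is non-increasing with limit zero. If there is a single gateway, or if $h_0=0$, then $\varepsilon=0$ and the law is exactly Eq. 1.*

Under these hypotheses, recovery that is slower than exponential must follow a power law, and the voltage must act on its exponent.

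The fractal model of Liebovitch and Sullivan (1987) provides a second application. With a short-time cutoff and a voltage-independent fractal dimension $D$, its rate is $\kappa(V)(a+t_0)^{1-D}$.

**Corollary 2.** *Let $1\le D\le2$, and let the positive values $\kappa(V)$ form an interval of positive length. The law $\kappa(V)(a+t_0)^{1-D}$ has a reversible realization satisfying C1–C3 if and only if $D=1$ or $D=2$.*

For every $D$ in this range the RTPDF at a fixed voltage is a positive mixture of exponentials, so the classical test of detailed balance cannot detect this restriction. Liebovitch and Sullivan reported voltage-independent dimensions close to 1 for open times and close to 2 for closed times. The agreement is only suggestive, since recordings at fixed voltages do not test C1.

### RELATION TO PREVIOUS WORK

Chains of hidden states have long been used to produce power-law residence times. The uniform chain of Millhauser et al. (1988) has $c=1/2$, and Gilboa et al. (2005) applied it to history-dependent recovery. Goychuk and Hänggi (2004) obtained other exponents from non-Markovian steps. In the driven model of Goychuk et al. (2005), the RTPDF of the inactivated state is independent of voltage. None of these models yields Eq. 1 with a varying exponent.

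Several ingredients of Theorem 1 are classical. At a fixed voltage, Eq. 7 is a linear birth–death chain associated with the Laguerre polynomials (Karlin and McGregor, 1958). For $c=1$ the geometric distribution is that of Kendall (1948). A logarithmic potential is known to give a continuously variable survival exponent (Bray, 2000). Linking two processes through a fixed conditional distribution is the idea of Rogers and Pitman (1981). Theorem 1 adds the observation that one such link serves all values of $c$, and hence all protocols.

The closest restrictions that we know concern fixed voltages. Detailed balance makes the RTPDF a positive mixture of exponentials (Kijima and Kijima, 1987), and Eq. 13 below is a form of this fact. Stationary records generally leave many equivalent schemes (Kienker, 1989; Bruno et al., 2005). More recent work develops thermodynamic descriptions of semi-Markov and other non-Markovian jump processes (Hartich and Godec, 2021; Ertel et al., 2022; Kanazawa and Dechant, 2025). We know of no earlier uniqueness or classification result for reversible schemes whose recovery depends only on age and present voltage under arbitrary driving.

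## DISCUSSION

The recovery rule of Soudry and Meir is compatible with detailed balance at every voltage. Every prediction that it makes for a protocol is also a prediction of the ladder in Eq. 7. When $c(V)$ varies over an interval, that ladder is the only observable reversible mechanism for the rule. Within the class covered by Theorem 3, there are just three kinds of behavior (**Table 1**).

**Table 1 | Reversible schemes satisfying C1–C3 with a one-parameter recovery law.**

| Parameters | Voltage-sensitive factor $h(a)$ | Behavior of each ladder |
|---|---|---|
| $\alpha=\delta=0$ | $1$ | One state, with exponential recovery |
| $0<\alpha<\delta$ | $\dfrac{\delta-\alpha}{\delta-\alpha e^{-(\delta-\alpha)a}}$ | The recovery timescale grows with age and saturates |
| $\alpha=\delta=1/t_0$ | $\dfrac{t_0}{a+t_0}$ | The recovery timescale grows linearly, as in Eq. 1 |

The central premise can be tested in single-channel recordings. Among sojourns of equal age, recovery at a common test voltage should not depend on the voltage applied earlier in the sojourn.

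Our results are exact statements, and we have not shown that a scheme with approximately the same response must be close to a ladder. We also do not know whether C1 can be dropped from Theorem 2. In Theorem 3, schemes that violate C2 or C3, or whose law is not one-parameter, may allow further laws.

## METHODS

We use two standard facts. First, the occupation probabilities of a countable Markov chain, stopped at explosion, are the smallest nonnegative solution of its forward equations (Norris, 1997, Section 2.8). Second, a signed measure on the real line is zero if its Laplace transform converges absolutely and vanishes on an interval. In particular, the coefficients of an absolutely convergent sum of distinct exponentials are unique.

### CONSEQUENCES OF DETAILED BALANCE AT A FIXED VOLTAGE

Consider a reversible scheme that realizes a recovery law, and fix $V$. Let $P_a(x,y)$ be the probability of moving from $x$ to $y$ in time $a$ without visiting $A$. Put

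$$F_x(a)=\sum_y\nu_yP_a(y,x)=\Psi(a)\rho_x(a),\qquad \psi_x(a)=\sum_yP_a(x,y)k_y .$$

The function $\psi_x$ is the density of the recovery time from $x$. It integrates to one, since recovery is certain and $x$ is visited with positive probability.

Applying Eq. 2 to each path gives $m(x)P_a(x,y)=m(y)P_a(y,x)$. Since $\nu_y=m(y)k_y$, we obtain

$$F_x(a)=m(x)\psi_x(a),\qquad m(x)=\int_0^\infty F_x(a)\,da. \tag{12}$$

The RTPDF $\psi=\sum_xF_xk_x$ satisfies $\psi(a+b)=\sum_xF_x(a)\psi_x(b)$. Hence

$$\psi(a+b)=\sum_x\frac{F_x(a)F_x(b)}{m(x)},\qquad a,b>0. \tag{13}$$

Here $\psi$ equals the continuous function $\lambda_V\Psi$ at every positive age. Indeed, the two agree almost everywhere, and $\psi(2a)=\|P_ak\|^2_{\ell^2(m)}$ is non-increasing because $P_a$ is a contraction of $\ell^2(m)$.

### SOLUTION OF THE LADDER

#### Proof of Theorem 1

The case $\alpha=\delta=0$ is immediate, so let $\alpha>0$. Write $k$ for the value of $k(V)$ at age $a$ under the given protocol. The forward equations are

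$$F_n'=\alpha(n-1)F_{n-1}+(k+\delta n)F_{n+1}-\big(\alpha n+k+\delta(n-1)\big)F_n. \tag{14}$$

Try $\hat F_n=\Psi(1-z)z^{n-1}$. For $a>0$, the two sides of Eq. 14 divided by $\hat F_n$ are, respectively,

$$\frac{\Psi'}{\Psi}-\frac{z'}{1-z}+(n-1)\frac{z'}{z}$$

and

$$-k(1-z)-(\alpha-\delta z)+(n-1)\frac{(1-z)(\alpha-\delta z)}{z}.$$

They agree when $z$ solves Eq. 5 and $\Psi'=-k(1-z)\Psi$. With $\Psi(0)=1$, the initial condition is also correct.

By minimality, applied on each constant piece of the protocol, the true probabilities satisfy $F_n\le\hat F_n$. The chain does not explode, because its upward rates are linear. Consequently

$$\sum_nF_n=1-\int_0^akF_1\ \ge\ 1-\int_0^ak\hat F_1=\Psi=\sum_n\hat F_n .$$

Thus $F=\hat F$, which is Eq. 6. Recovery at a fixed voltage is certain, since $\alpha\le\delta$ implies $1-z\ge1/(1+\alpha a)$.

For Eq. 7 we have $z=a/(a+t_0)$, which gives Eq. 1. The weights are $m(n)=t_0\mathrm B(n,c)$, where $\mathrm B$ is the beta function. By Eq. 12, the recovery density from rung $n$ is

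$$\bar\psi_n(a)=\frac{(1-z)^{1+c}z^{n-1}}{t_0\,\mathrm B(n,c)}. \tag{15}$$

A mixture of these densities determines its coefficients, by uniqueness of power series. The ladder is therefore observable. ∎

#### Truncation

The full and truncated ladders can be coupled until the first jump $N\to N+1$. Since $z'=(1-z)^2/t_0$, the expected number of such jumps by age $a$ is

$$\int_0^a\frac{N}{t_0}F_N\,ds\le\int_0^a\frac{Nz^{N-1}z'}{1-z}\,ds\le\left(1+\frac a{t_0}\right)z(a)^N .$$

### PROOF OF UNIQUENESS

The idea is that Eq. 13 holds for every $c$ with the same functions $\rho_x$. Comparing two values of $c$ forces equality in the inequality $r+1/r\ge2$.

Choose units with $t_0=1$, and let $J$ be the interval of values of $c$. Put $z=a/(1+a)$ and write $\rho_x(a)=(1-z)v_x(z)$. By C1, the positive function $v_x$ does not depend on the voltage. At a fixed voltage $\Psi=(1-z)^c$, so Eq. 12 gives

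$$m_c(x)=\int_0^1(1-z)^{c-1}v_x(z)\,dz .$$

If $\zeta=b/(1+b)$, then $1+a+b=(1-z\zeta)/[(1-z)(1-\zeta)]$. Equation 13 therefore becomes

$$\sum_x\frac{v_x(z)v_x(\zeta)}{m_c(x)}=\frac{c}{(1-z\zeta)^{1+c}}=\sum_{n\ge1}\frac{(z\zeta)^{n-1}}{\mathrm B(n,c)},\qquad 0<z,\zeta<1. \tag{16}$$

#### Expansion in powers of $z$

By Eq. 16, the two families of vectors

$$\left(\frac{z^{n-1}}{\sqrt{\mathrm B(n,c)}}\right)_{n\ge1}\qquad\text{and}\qquad\left(\frac{v_x(z)}{\sqrt{m_c(x)}}\right)_{x\in X},\qquad 0<z<1,$$

have the same inner products. The first family spans a dense subspace of $\ell^2(\mathbb N)$. Hence an isometry $U:\ell^2(\mathbb N)\to\ell^2(X)$ maps it to the second. Reading off coordinate $x$ gives

$$v_x(z)=\sum_{n\ge1}v_{x,n}z^{n-1},\qquad v_{x,n}=U_{xn}\sqrt{m_c(x)/\mathrm B(n,c)} .$$

These coefficients do not depend on $c$, because $v_x$ does not. The identity $U^*U=I$ gives

$$\sum_x\frac{v_{x,n}\,v_x(z)}{m_c(x)}=\frac{z^{n-1}}{\mathrm B(n,c)}. \tag{17}$$

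#### Each occupancy is a single power

Let $X_n$ be the set of states whose first nonzero coefficient is $v_{x,n}$. Call this coefficient $p_x$. It is positive because $v_x>0$. We show by induction on $n$ that $v_x=p_xz^{n-1}$ for $x\in X_n$.

If this holds for all smaller indices, only the states in $X_n$ contribute to Eq. 17, and all terms are positive. Multiply by $(1-z)^{c'-1}$, with $c'\in J$, and integrate. Writing $w_x(c)=m_c(x)/\mathrm B(n,c)$, we get

$$\sum_{x\in X_n}p_x\frac{w_x(c')}{w_x(c)}=1\qquad\text{for all }c,c'\in J .$$

Taking $c'=c$ shows that $\sum_{X_n}p_x=1$, so $X_n$ is nonempty. Exchanging $c$ and $c'$ and adding gives

$$\sum_{x\in X_n}p_x\left(\frac{w_x(c')}{w_x(c)}+\frac{w_x(c)}{w_x(c')}-2\right)=0 .$$

Every term is nonnegative, so each $w_x$ is constant on $J$. This means that

$$\int_0^1(1-z)^{c-1}\left[v_x(z)-w_xz^{n-1}\right]dz=0\qquad\text{for all }c\in J .$$

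The left side is a Laplace transform in the variable $-\ln(1-z)$. Hence $v_x=w_xz^{n-1}$ and $w_x=p_x$, which completes the induction.

#### The classes move as the ladder

Letting $a\to0$ shows that $\nu$ is supported on $X_1$. For $x\in X_n$ we have $m_c(x)=p_x\mathrm B(n,c)$, so Eqs 12 and 15 give $\psi_x=\bar\psi_n$. Let $\bar P_a$ be the analogue of $P_a$ for the ladder. The Markov property gives

$$\sum_jP_a(x,X_j)\,\bar\psi_j(b)=\psi_x(a+b)=\bar\psi_n(a+b)=\sum_j\bar P_a(n,j)\,\bar\psi_j(b).$$

Comparing powers of $\zeta$ yields $P_a(x,X_j)=\bar P_a(n,j)$. The classes are the same at all voltages, so this identity extends to every protocol.

Finally, an observable realization satisfies C1, and two states in the same class cannot be distinguished. Each of its classes is therefore a single state. This proves Theorem 2. ∎

### PROOF OF THE CLASSIFICATION

Let $J$ be the interval of values of $\kappa$. Let $Q(V)$ be the rate matrix on $X$, with $Q_{xx}=-k_x-\sum_{y\ne x}q_{xy}$. We call a neighbor *lower*, *lateral* or *upper* according to whether its level is smaller, equal or larger.

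#### Step 1: The rates are affine in $\kappa$

By C3, the matrix $Q$ preserves the space of bounded functions supported on finitely many levels. For such a function $g$, the forward equations give $(Fg)'=FQg$, with absolutely convergent sums. Hence each $F_x$ is smooth and $F_x^{(j)}(0)=(\nu Q^j)_x$.

For $x$ at level $n$, it follows that

$$F_x(a)\sim W_x\frac{a^{n-1}}{(n-1)!}\quad(a\to0),\qquad W_x=\sum_{y\text{ lower}}W_yq_{yx}>0, \tag{18}$$

where the recursion starts from $W_x=\nu_x$ at the gateways. By C1, $W_x$ does not depend on $V$.

Put $f_x(a)=\rho_x(a)\exp(-\int_0^ah_0)$ and $H(a)=\int_0^ah$. At a fixed voltage $F_x=e^{-\kappa H}f_x$, so

$$f_x'-\kappa hf_x=\sum_yf_yQ_{yx}(V). \tag{19}$$

The left side is affine in $\kappa$. By C2, it determines the column $Q_{\cdot x}$ uniquely. Therefore $Q=Q^0+\kappa R$ for fixed matrices with absolutely summable rows, and $k_x$ is affine too. The coefficient of $\kappa$ in Eq. 19 gives

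$$-hf_x=\sum_yf_yR_{yx}. \tag{20}$$

#### Step 2: A change of the time variable

Take a gateway $x$. The function $f_x$ is continuous and strictly positive on $[0,\infty)$. By Eqs 2 and 12,

$$\int_0^\infty e^{-\kappa H(a)}f_x(a)\,da=\frac{\nu_x}{k_x(\kappa)},\qquad\kappa\in J .$$

The left side is the Laplace transform of the image of the measure $f_x\,da$ under $H$. If $k_x$ were constant, this image would be a point mass at zero, contradicting $h\not\equiv0$.

After changing the signs of both $\kappa$ and $h$ if necessary, $k_x$ has positive slope. The image measure is then supported on $[0,\infty)$ and has a density proportional to an exponential. In particular, $H$ is nonnegative and unbounded.

Suppose that $h(a_0)=0$. The interval $[a_0,a_0+\epsilon]$ has mass of order $\epsilon$, and $H$ maps it into an interval of length $o(\epsilon)$. This is impossible for a locally bounded density. Thus $h>0$ everywhere, and we rescale so that $h(0)=1$.

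Now use $u=H(a)\in[0,\infty)$ as the time variable, and put $\phi(u)=h(a)$ and $r_x(u)=f_x(a)/h(a)$. By Eq. 12,

$$m_\kappa(x)=\int_0^\infty e^{-\kappa u}r_x(u)\,du .$$

This integral is analytic for all $\kappa>\inf J$. Equation 2, with the rates extended affinely, therefore holds on that whole half-line. For $x$ at level $n$, Eq. 18 gives

$$m_\kappa(x)\sim W_x\kappa^{-n}\qquad(\kappa\to\infty). \tag{21}$$

#### Step 3: Each state is labeled by its exponents

For a gateway, $k_x=\nu_x/m_\kappa(x)$ is affine and asymptotic to $\kappa$. Thus $k_x=\kappa+\beta$ for some constant $\beta$.

Next let $y\in X$ be a lower neighbor of $x$. The ratio $q_{yx}/q_{xy}=m_\kappa(x)/m_\kappa(y)$ is a ratio of affine functions, and it is asymptotic to $W_x/(W_y\kappa)$. Hence $q_{yx}$ is constant and, for some real $s$,

$$q_{xy}=\frac{W_yq_{yx}}{W_x}(\kappa+s).$$

By induction, each state at level $n$ has a *label* $S(x)$, a multiset of $n$ real numbers, such that

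$$m_\kappa(x)=\frac{W_x}{\prod_{s\in S(x)}(\kappa+s)},\qquad r_x=W_xE_{S(x)} . \tag{22}$$

Here $E_S$ is the convolution of the functions $e^{-su}$, $s\in S$. The label of $x$ is obtained from that of any lower neighbor by adding one element. By C2, different states have different labels.

Write $S+s$ for the multiset $S$ with $s$ added. Taking Laplace transforms shows that

$$E_{S+\sigma}-E_{S+s}=(s-\sigma)E_{S+s+\sigma}. \tag{23}$$

If a state had two lower neighbors, Eq. 23 would give a linear relation among the three occupancies. So each state has exactly one lower neighbor. Equation 18 then gives

$$W_x=W_yq_{yx},\qquad q_{xy}=\kappa+s\qquad(y\text{ the lower neighbor of }x). \tag{24}$$

Every element $s$ of a label thus comes from a positive rate $\kappa+s$. By C3, the elements of the labels are bounded on each level.

Finally, let $x$ and $y$ be lateral neighbors. The ratio $m_\kappa(x)/m_\kappa(y)$ is a ratio of affine functions, so their labels differ in exactly one element. Say $S(y)$ is obtained from $S(x)$ by replacing $s_y$ with $\sigma_y$. Then, for some $\omega_{xy}>0$,

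$$q_{xy}=\frac{\omega_{xy}}{W_x}(\kappa+s_y),\qquad q_{yx}=\frac{\omega_{xy}}{W_y}(\kappa+\sigma_y).$$

#### Step 4: A balance identity

Fix $x$ with label $S$. For an upper neighbor $y$, write $S(y)=S+\sigma_y$. We now know the slope in $\kappa$ of every rate: it is zero upward, one downward, and $\omega_{xy}/W_x$ from $x$ to a lateral neighbor. Substituting in Eq. 20 and using Eq. 23 gives

$$W_x(1-\phi)E_S=\sum_{y\text{ upper}}W_yE_{S+\sigma_y}+\sum_{y\text{ lateral}}\omega_{xy}(s_y-\sigma_y)E_{S+\sigma_y}.$$

The sum of the $W_y$ is finite by Eq. 24. The sum of the $\omega_{xy}$ is finite because the rows of $R$ are summable. Since the exponents are bounded, we may differentiate term by term.

The operator $L_S=\prod_{s\in S}(d/du+s)$ maps $E_{S+\sigma}$ to $e^{-\sigma u}$. Applying it, we obtain

$$W_x\,L_S\big[(1-\phi)E_S\big]=\sum_{y\text{ upper}}W_ye^{-\sigma_yu}+\sum_{y\text{ lateral}}\omega_{xy}(s_y-\sigma_y)e^{-\sigma_yu}. \tag{25}$$

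#### Step 5: The first level

Let $\mathcal B$ be the bounded set of gateway exponents. For $S=\{\beta\}$, the left side of Eq. 25 is $-W_x\phi'(u)e^{-\beta u}$. Hence

$$-\phi'(u)=\sum_b\eta(b)e^{-bu},$$

with bounded exponents and absolutely summable coefficients. For every gateway, $W_x\eta(b)$ is the total coefficient of $e^{-(\beta+b)u}$ on the right side of Eq. 25.

A negative coefficient can only come from a lateral neighbor with exponent $\beta+b>\beta$. So $\eta(b)<0$ would imply $b>0$ and $\mathcal B+b\subset\mathcal B$, which is impossible for a bounded set. Thus $\eta\ge0$.

If $\eta(b)>0$ for some $b\le0$, then $\phi'\le-\eta(b)$ everywhere, contradicting $\phi>0$. An edge between gateways with exponents $\beta'<\beta$ would give $\eta(\beta'-\beta)>0$, so there is no such edge.

Let $\mathcal P\subset(0,\infty)$ be the set on which $\eta>0$, and put $\mu_b=\eta(b)/b$. Integrating, and using $\phi>0$ once more, gives

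$$1-\phi(u)=\sum_{b\in\mathcal P}\mu_b\left(1-e^{-bu}\right),\qquad\sum_{b\in\mathcal P}\mu_b\le1. \tag{26}$$

The labels at level 2 are exactly the sets $\{\beta,\beta+b\}$ with $\beta\in\mathcal B$ and $b\in\mathcal P$.

#### Step 6: There is at most one exponent in $\mathcal P$

Suppose otherwise. Choose a non-maximal $b\in\mathcal P$. Then choose $b'\in\mathcal P$ and $\beta\in\mathcal B$ with

$$b'>b,\qquad b'>\sup\mathcal P-b/2,\qquad\beta>\sup\mathcal B-b/2 .$$

The number $\sigma=\beta+b+b'$ exceeds every element of every label at level 2. Also $b+b'\notin\mathcal P$.

For $S=\{\beta,\beta+b\}$ we have $E_S=(e^{-\beta u}-e^{-(\beta+b)u})/b$. By Eq. 26, the coefficient of $e^{-\sigma u}$ in $(1-\phi)E_S$ is $\mu_{b'}/b\ne0$. It remains nonzero after applying $L_S$, since $\sigma\notin S$.

No lateral neighbor can supply this term in Eq. 25, so there is a state with label $S+\sigma$. The same reasoning applies to $S=\{\beta,\beta+b'\}$. The scheme therefore contains five states with the labels

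$$\{\beta\},\quad\{\beta,\beta+b\},\quad\{\beta,\beta+b'\},\quad\{\beta,\beta+b,\sigma\},\quad\{\beta,\beta+b',\sigma\}.$$

Their functions $r_x$ all lie in the span of four exponentials. This contradicts C2.

#### Step 7: The remaining levels

If $\mathcal P$ is empty, there is no second level, and the scheme is a bundle with $\alpha=\delta=0$.

Otherwise let $\mathcal P=\{\delta\}$ and put $\alpha=\mu_\delta\delta$, so that $0<\alpha\le\delta$. For $S_n(\beta)=\{\beta,\beta+\delta,\ldots,\beta+(n-1)\delta\}$ we have

$$E_{S_n(\beta)}=\frac{e^{-\beta u}(1-e^{-\delta u})^{n-1}}{\delta^{n-1}(n-1)!},\qquad(1-\phi)E_{S_n(\beta)}=\alpha n\,E_{S_{n+1}(\beta)}. \tag{27}$$

Assume inductively that the labels at level $n$ are the sets $S_n(\beta)$, $\beta\in\mathcal B$. For the state $x$ with label $S_n(\beta)$, the left side of Eq. 25 equals $\alpha nW_xe^{-(\beta+n\delta)u}$.

Suppose that $x$ had a lateral neighbor with label $S_n(\beta')$, where $\beta'<\beta$. That neighbor would have $\sigma_y=\beta'$. Every term with this exponent on the right side of Eq. 25 is positive, because all elements of $S_n(\beta)$ exceed $\beta'$. The left side has no such term. Hence level $n$ has no lateral edges.

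Equation 25 now shows that $x$ has exactly one upper neighbor $y$, with label $S_{n+1}(\beta)$ and $W_y=\alpha nW_x$. By Eq. 24,

$$q_{xy}=\alpha n,\qquad q_{yx}=\kappa+\beta+n\delta .$$

This completes the induction and gives the rates of Eq. 4.

If two gateway exponents satisfied $\beta'=\beta+j\delta$ with an integer $j\ge1$, then $e^{-\beta'u}$ would be a linear combination of $E_{S_1(\beta)},\ldots,E_{S_{j+1}(\beta)}$. This is excluded by C2. The scheme is therefore a bundle.

#### The converse

A bundle has no cycles, so it is reversible, and it satisfies C3 because the $\beta_i$ are bounded. Apply Theorem 1 to each ladder, with $h=1-z$ and $u=H(a)$. The factor containing the protocol is common to all ladders and cancels on conditioning. This leaves

$$\rho_{i,n}(a)=\frac{\nu_ie^{-\beta_iu}}{\sum_j\nu_je^{-\beta_ju}}\,(1-z)z^{n-1},$$

which proves C1 and Eq. 10.

If $\alpha>0$, Eq. 5 gives $z=(\alpha/\delta)(1-e^{-\delta u})$. A relation as in C2 then takes the form

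$$\sum_i\nu_ie^{-\beta_iu}\,\Pi_i(e^{-\delta u})=0,$$

with polynomials $\Pi_i$ of bounded degree and bounded coefficients. The exponents $\beta_i+j\delta$ are distinct, so every $\Pi_i$ vanishes and the relation is trivial. If $\alpha=0$, the same argument applies with constant polynomials. This proves Theorem 3. ∎

### PROOFS OF THE REMAINING STATEMENTS

#### Proof of Proposition 1

Suppose that the edge between $A$ and $x$ lies on no cycle. Let $Y$ be the component of $x$ after removing $A$, and put $M=\sum_{y\in Y}\rho_y>0$. The only way out of $Y$ is through $x$. At a fixed voltage, therefore,

$$\Psi(a)M(a)=\nu_x-k_x(V)\int_0^a\Psi\rho_x .$$

Differentiating gives $\lambda_V=M'/M+k_x(V)\rho_x/M$. By C1, only $k_x$ depends on $V$. It is continuous and, since the law depends on $V$, not constant. This is Eq. 9. ∎

#### Proof of Corollary 1

Let the two values be $\kappa_1<\kappa_2$. Since $\kappa_1+\beta_i>0$ for all $i$, the bracket in Eq. 10 is at least $\kappa_2-\kappa_1$ at the second voltage. If $\alpha=0$ or $\alpha<\delta$, then $h$ is bounded away from zero, and $\Psi$ decays at least exponentially at that voltage. Hence $\alpha=\delta>0$, and $h=t_0/(a+t_0)$ with $t_0=1/\alpha$.

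The weighted mean of the $\beta_i$ in Eq. 10 tends to $\inf_i\beta_i$. Its derivative with respect to $H$ is minus their weighted variance. This gives Eq. 11, with $c(V)=t_0(\kappa(V)+\inf_i\beta_i)$.

With a single gateway the weighted mean is constant. If $h_0=0$, comparison of Eqs 9 and 10 shows that it is again constant. In either case $\varepsilon=0$. ∎

#### Proof of Corollary 2

The cases $D=1$ and $D=2$ are realized by a single state and by Eq. 7. For $1<D<2$, Theorem 3 applied to $h=(1+a/t_0)^{1-D}$ would require

$$\frac{1-D}{a+t_0}=\delta-\alpha-\delta h(a).$$

Letting $a\to\infty$ gives $\alpha=\delta$. Then $h$ is proportional to $1/(a+t_0)$, a contradiction. ∎

#### An irreversible example

Consider the states $n\ge1$, entered at $n=1$, with the following rates.

| Transition | Rate |
|---|---|
| $1\to A$ | $\kappa$ |
| $n\to n+1$ | $2n$ |
| $n\to n-1$, for $n\ge2$ | $\kappa+1$ |
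| $n\to n-2$, for $n\ge3$ | $n-2$ |

Substitute $F_n=\Psi(1-z)z^{n-1}$. The right side of the forward equation, divided by $F_n$, is

$$-\kappa(1-z)-(1-z)(2+z)+(n-1)\frac{(1-z)^2(2+z)}{z}.$$

The proof of Theorem 1 therefore applies with $z'=(1-z)^2(2+z)$. The scheme satisfies C1–C3 and realizes $\lambda=\kappa h$, where $h=1-z$ obeys $h'=-h^2(3-h)$. Recovery is certain because $h\sim1/(3a)$. This $h$ solves no logistic equation, so reversibility cannot be dropped from Theorem 3.
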